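# Neural Networks Learn Representations of Any Rank at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Damian, Lee and Soltanolkotabi showed that gradient-based training of a two-layer network learns a degree $p$ polynomial of $r$ hidden directions in $\mathbb R^d$ from $\tilde O(d^2r\kappa^2+dr^p\kappa^{2p})$ samples, where $\kappa$ measures the conditioning of the expected Hessian. Later work made the dependence on $d$ nearly linear for constant $r$. We treat every $1\le r\le d$.

We show that repeating their first-layer step $O(\log(nmd))$ times under a spectral norm constraint lowers the sample size $n$ to $\tilde O(dr\kappa^2+r^p)$ and the width $m$ to $\tilde O(r^p)$. For softplus, GELU and SiLU, the squared error is $O((dr\kappa^2+r^p)/n)$, with no logarithmic factor. A constant number of refinement steps improves this to the minimax rate $O((dr+r^p)/n)$ once $n\ge dr\kappa^{2+\varepsilon}$. A low-degree lower bound indicates that, for large $p$, this threshold is nearly optimal among efficient algorithms.

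## 1 Introduction

A network that discovers the few directions on which its target depends can avoid the sample cost of kernel methods. Damian, Lee and Soltanolkotabi [1] made this precise for polynomials $f^\star(x)=g(Ux)$ with a non-degenerate expected Hessian. Such a target has about $dr+r^p$ parameters. Their theorem needs $\tilde\Omega(d^2r\kappa^2+dr^p\kappa^{2p})$ samples, width $\tilde\Omega(r^p\kappa^{2p})$, and $d\ge\tilde\Omega(\kappa r^{3/2})$. The strongest subsequent network guarantee we know for general links, due to Zhang, Wang, Fu and Lee [2], uses $d^{1+o(1)}$ samples but keeps the rank and the condition number constant. This leaves a question:

> Can gradient-based training learn a representation of arbitrary rank from as few samples as the target has parameters?

Our contributions are the following.

1. **Feature learning without collapse.** Projected gradient steps remove the irrelevant directions from the first layer and keep strong and weak relevant directions at comparable scales (Lemma 1).
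2. **Sample complexity.** For every $r\le d$, $\tilde O(dr\kappa^2+r^p)$ samples suffice (Theorem 1). For smooth activations, refinement removes $\kappa$ from the rate (Theorem 2).
3. **Lower bounds.** That rate is minimax optimal (Theorem 3). For large $p$, the threshold $dr\kappa^2$ is nearly optimal in the low-degree model (Theorem 4).
4. **Transfer learning.** Pretraining on order $dr\kappa^2$ samples, in place of $d^2r\kappa^2$, gives a transferable representation (Theorem 5).

## 2 Setup

### 2.1 Input Distribution and Target Function

Examples are $x\sim N(0,I_d)$ and $y=f^\star(x)+\epsilon$. The target is a polynomial of degree at most $p$, where $p\ge2$, with $\mathbb E f^\star(x)^2\le1$. The noise is independent of $x$, centered and $O(1)$-sub-Gaussian, with variance $\varsigma^2$. Data come in independent batches of size $n$. Both assumptions below are those of [1].

**Assumption 1.** $f^\star(x)=f^\star(\Pi^\star x)$, where $\Pi^\star$ projects onto a subspace $S^\star$ of dimension $r$.

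**Assumption 2.** $H:=\mathbb E\nabla^2f^\star(x)$ has rank $r$. We write $\kappa:=\|H^\dagger\|/\sqrt r$.

The matrix $H$ may be indefinite. Since $\|H\|_F^2\le2$, we have $\kappa\ge1/\sqrt2$.

Let $\bar f$ be $f^\star$ minus its best affine approximation in $L^2$, and put
$$M:=\mathbb E[\nabla\bar f\,\nabla\bar f^\top],\qquad \mathcal A_n:=\operatorname{tr}\Big[M\big(I+\tfrac ndH^2\big)^{-1}\Big].$$
The matrix $M$ is supported on $S^\star$ and has trace at most $p$. Assumption 2 therefore gives
$$\mathcal A_n\le p\,dr\kappa^2/n.\tag{1}$$

### 2.2 The Network and Loss

The network is $f_\theta(x)=a^\top\sigma(Wx+b)$, of width $m=4k$. The loss $\mathcal L$ is the mean squared error on the current batch. We initialize symmetrically:
$$W=(1,-1,1,-1)^\top\otimes G/\sqrt d,\qquad a=(1,1,-1,-1)^\top\otimes\mathbf 1_k,\qquad b=0,$$
where $G\in\mathbb R^{k\times d}$ has independent $N(0,1)$ entries. We allow two kinds of activation.

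* **Smooth.** The function $\sigma$ is real analytic, $\sigma(t)-\sigma(-t)=t$, $c_\sigma:=\sigma''(0)>0$, and the derivatives of orders $1,\dots,p+1$ are bounded. Softplus, GELU and SiLU qualify.
* **ReLU.** Here $c_\sigma:=1/2$. While $W$ is being trained, the loss is averaged over a common bias $b\sim\mathrm{Unif}[-1,1]$. Along our trajectory, this just replaces the step function $\sigma'$ by a ramp. The output is an ordinary ReLU network.

### 2.3 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the Gaussian $L^2$ norm of a function. For a projection $Q$, let $Q^\perp=I-Q$. Set $N=nmd$ and $\iota=\log N$. The notation $\tilde O$ hides powers of $\iota$. Constants may depend on $p$, $\sigma$, the noise bound and the number of rounds $J$ below. They never depend on $d,r,\kappa,n$ or $m$.

## 3 Main Results

Let $\mathrm{Proj}_R$ be the Euclidean projection onto the convex set $\{\|W\|\le R\}$. It clips singular values at $R$.

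> **Algorithm 1: Projected gradient-based training**
>
> 1. Fit $\alpha+\beta\cdot x$ to the first batch by least squares. Subtract it from the labels of all batches.
> 2. Set $W\leftarrow\mathrm{Proj}_{2\rho}(W)$. On the first batch, repeat $T$ times:
> $$W\leftarrow\mathrm{Proj}_{2\rho}\big(W-\eta_1[\nabla_W\mathcal L+\eta_1^{-1}W]\big).$$
> 3. Rescale $W\leftarrow(s\sqrt k/\rho)W$.
> 4. Draw $b_j\sim N(0,1)$. On a fresh batch, run gradient descent in $a$ until $\mathcal L+\lambda|a|^2$ is within $1/n$ of its minimum.
>
> Return $\hat f(x)=\alpha+\beta\cdot x+f_\theta(x)$.

For sufficiently large constants $C_1,\dots,C_4$, chosen in this order, take $\tau=C_1\sqrt{d/n}$, $\eta_1=1/(2c_\sigma\tau)$, $T=\lceil C_3\iota\rceil$, and

| | $s$ | $\rho$ | $\lambda$ |
|---|---|---|---|
| smooth | $N^{-C_2}$ | $N^{-C_4T}$ | $s^{2p+1}$ |
| ReLU | $1/(C_2\iota\sqrt r)$ | $1/N$ | $m\big(C_4\iota/n+\varsigma/\sqrt{nr^p\iota^{2p}}\big)$ |

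Step 4 minimizes a strongly convex quadratic whose condition number is polynomial in $N$, so it takes polynomially many steps. In the smooth case, no entry of the table involves $r$ or $\kappa$.

**Theorem 1.** *Let Assumption 1 hold with any $1\le r\le d$. Let $n\ge C(d\log^pn+r^p)$ and $m\ge Cr^p$. With probability at least $0.99$, Algorithm 1 satisfies*
$$\|\hat f-f^\star\|^2\lesssim\mathcal A_n+\frac{d+r^p}{n}\qquad\text{(smooth)},$$
$$\|\hat f-f^\star\|^2\lesssim\mathcal A_n+\frac dn+\tilde O\Big(\frac{r^p}{m}+\frac{r^p}{n}+\varsigma\sqrt{\frac{r^p}{n}}\Big)\qquad\text{(ReLU)}.$$
*Under Assumption 2, the first bound is $O((dr\kappa^2+r^p)/n)$.*

To compare with [1], take ReLU, Assumption 2 and $\epsilon=\pm\varsigma$. The ReLU bound then implies
$$\mathbb E|\hat f(x)-y|-\varsigma\le\tilde O\Big(\sqrt{\frac{dr\kappa^2+r^p}{n}}+\sqrt{\frac{r^p}{m}}\Big).\tag{2}$$
The main theorem of [1] bounds the same quantity by
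$$\tilde O\Big(\sqrt{\frac{dr^p\kappa^{2p}}n}+\sqrt{\frac{r^p\kappa^{2p}}m}+n^{-1/4}\Big),$$
assuming $n\ge\tilde\Omega(d^2r\kappa^2)$ and $d\ge\tilde\Omega(\kappa r^{3/2})$. Bound (2) improves the first two terms, removes the third, and needs neither restriction.

Once the head has been fitted, the gradient also sees the higher-order part of the target. The next algorithm exploits this.

> **Algorithm 2: Refinement**
>
> Run steps 1–3 of Algorithm 1. For $t=1,\dots,J$:
>
> 1. Set to zero the singular values of $W$ below $s\theta_t$, where $\theta_t=N^{-10t}$. Run step 4 of Algorithm 1.
> 2. If $t<J$, update $W\leftarrow W-s\,\Xi W^\top\nabla_W\mathcal L$ on a fresh batch, where $\Xi\in\mathbb R^{m\times d}$ is a fresh standard Gaussian matrix.
>
> Return $\hat f$ as before.

This uses $2J$ batches. Each update is a gradient step with a random preconditioner.

**Theorem 2.** *Fix $J\ge2$ and a smooth activation. Under the hypotheses of Theorem 1, Assumption 2 and $n\ge dr\kappa^2$, Algorithm 2 satisfies, with probability at least $0.99$,*
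$$\|\hat f-f^\star\|^2\lesssim\frac{dr+r^p}{n}+\Big(\frac{dr\kappa^2}{n}\Big)^J.$$
*If also $n\ge dr\kappa^{2+2/(J-1)}$, the error is $O((dr+r^p)/n)$.*

For the lower bounds, take $\epsilon\sim N(0,1)$. Let $\mathcal F(\kappa_0)$ be the class of targets satisfying both assumptions with $\kappa\le\kappa_0$.

**Theorem 3.** *Let $n\ge dr+r^p$. For every estimator using $n$ samples, there is $f^\star\in\mathcal F(2)$ on which it has squared error $\gtrsim(dr+r^p)/n$ with probability at least $1/4$.*

Thus the smooth bound in Theorem 1 is optimal up to a constant when $\kappa=O(1)$, and Theorem 2 is optimal for every $\kappa$ above its threshold. The next result concerns that threshold.

**Theorem 4.** *Fix integers $u,v\ge1$ and let $p=2u+4v+4$. Let $q\to\infty$ through even integers, with $r=q^u$, $\kappa_0=q^v$, $d\ge(r\kappa_0)^4$ and*
$$n=o\big(d\,r^{1-2/u}\kappa_0^2\big).$$
*There are distributions $\mathbb P,\mathbb Q$ on $n+d$ examples with the following properties.*

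*(a) Any learner that reaches squared error $10^{-3}$ on $\mathcal F(\kappa_0)$ from $n$ samples, with probability $0.99$, gives a test between $\mathbb P$ and $\mathbb Q$. The test has polynomial overhead and both error probabilities at most $0.05$.*

*(b) Let $\Psi\in L^2(\mathbb Q)$ be a polynomial of degree at most $q$ in the inputs, with arbitrary dependence on the labels. Then $|\mathbb E_{\mathbb P}\Psi-\mathbb E_{\mathbb Q}\Psi|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}\Psi}$.*

As usual, (b) is evidence of computational hardness and does not prove hardness for all efficient algorithms.

Finally, the learned features serve every task on the same subspace.

**Theorem 5.** *Assume the hypotheses of Theorem 1 and Assumption 2. Let $n'\ge Cr^p$, and run steps 1–3 with $N=nn'md$. Let $g^\star(x)=g^\star(\Pi^\star x)$ have degree at most $p$ and $\|g^\star\|\le1$. Run step 4 on $n'$ unprocessed noisy examples of $g^\star$, with $n'$ in place of $n$. For smooth $\sigma$, with probability at least $0.99$,*
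$$\|f_\theta-g^\star\|^2\lesssim\frac{dr\kappa^2}{n}+\frac{r^p}{n'}.$$
*For ReLU, the last term becomes $\tilde O(r^p/m+r^p/n'+\varsigma\sqrt{r^p/n'})$.*

## 4 Related Work

From [1] we take the layer-wise scheme, the weight decay $\eta_1^{-1}$, the removal of the affine part, and the representation of monomials through random biases. Dandi et al. [3] explain why a single step needs about $d^2$ samples to find several directions.

The closest work is [2]. Its authors observed that repeated steps near the origin perform a power iteration, and that long training collapses the neurons onto the leading eigenvector. They stop early, and need $n\gtrsim d\log d\,T^2\bar\kappa^{2T}+d^{1+1/T}\bar\kappa^2$, where $\bar\kappa$ is an eigenvalue ratio and $r$ is constant. We use their power iteration viewpoint and prevent collapse by projection. Their method needs no projection and covers other losses.

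For fixed rank, data reuse gives nearly linear sample complexity for single-index polynomials [4], and weak recovery thresholds for gradient descent are studied in [5]. Specialized algorithms learn low-rank polynomials from about $d$ samples without Assumption 2 [6, 7], but do not give the optimal dependence on $r$.

Network guarantees for growing rank have been obtained for structured targets, including additive [8] and quadratic [9] ones. See also [10] for optimal scaling laws in a hierarchical family. Oko et al. [8] prove statistical query lower bounds showing that the fixed-rank guarantee of [6] does not persist for large rank. Theorem 4 quantifies a related obstruction in terms of $\kappa$, using the low-degree expansion of [7].

Several other ingredients are known. The empirical Hessian is Li's principal Hessian directions estimator [11]. Singular value clipping is an established regularizer [12], recently used against spectral collapse [13]. Our smooth head uses the flat limit of kernels [14] and the small-ball method [15]. The refinement step is modeled on higher-order orthogonal iteration [16].

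## 5 Proof Sketches

### 5.1 Theorems 1, 2 and 5

Symmetry keeps the network output at zero during step 2. Each step therefore multiplies the weights by $\hat H/\tau$, up to signs and a negligible error, and then clips. Here $\hat H$ is the empirical Hessian. Noise directions shrink geometrically, while signal directions grow until they reach the constraint.

Clipping does not commute with $\hat H$, so it could in principle suppress weak signal directions. We exclude this by tracking the coefficient norm needed to write a direction as a combination of neurons. Clipping increases this squared norm additively, and the increments form geometric series. The head therefore sees a well-conditioned problem in $r$ dimensions, and the factor $\kappa^{2p}$ disappears.

For refinement, $W^\top\nabla_W\mathcal L$ measures the correlations of $\nabla f^\star$ with the $O(r)$ partial derivatives of the fitted network. Estimating them costs $dr/n$. The part of $\nabla f^\star$ that they miss is as small as the current error. It also lies in $S^\star$, which is already known up to squared angle $dr\kappa^2/n$. These two small factors multiply.

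### 5.2 Theorems 3 and 4

Theorem 3 is a packing argument. For Theorem 4, we start from a symmetric, scale-invariant function, whose value reveals nothing about the second moments of its input. We approximate it by a polynomial and add the small quadratic term that Assumption 2 requires.

## 6 Discussion and Future Work

These results determine the optimal error for the model of [1], jointly in $d$, $r$ and $n$, above the stated threshold. The training procedure is still stylized: it uses projection, rescaling, sample splitting and, for ReLU, bias averaging. We do not prove the same rates for unconstrained joint training. For ReLU we obtain the same sample complexity up to logarithms, but not the $1/n$ squared-error rate under noise. Theorem 4 also leaves open whether the threshold can be lowered for small $p$.

## Appendix A: Proofs

An event is *likely* if its failure probability can be made an arbitrarily small constant by enlarging the other constants. Each proof uses a bounded number of such events. We write $\mathrm{poly}$ for $N^C$, where $C$ depends only on $p$ and $J$, and in particular not on $C_2,C_3,C_4$. Facts (F1)–(F4) are stated in Appendix E.

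Let $F=f^\star-\alpha-\beta\cdot x$. Let $\tilde y_i$ be the processed labels of the first batch, and put $\hat H=\frac1n\sum_i\tilde y_ix_ix_i^\top$. By Lemma 5, it is likely that
$$\|\hat H-H\|\le\tau/2,\qquad\|F-\bar f\|^2\lesssim d/n.\tag{3}$$
We condition on this event, and on all inputs and labels of the first batch having norm at most $N$.

### A.1 The First Layer

Put $B=\hat H/\tau$. Let $P$ project onto $r$ eigenvectors of $B$ whose eigenvalues have largest modulus. Let $P_0$ project onto the eigenvectors with eigenvalue of modulus at least $2$. Weyl's inequality gives $\|BP^\perp\|\le1/2$, and hence $P_0\preceq P$.

By (3), $|Hv|^2\le2|\hat Hv|^2+\tau^2|v|^2/2$, so $I+H^2/\tau^2\preceq2(I+B^2)$. Therefore
$$P_0^\perp\preceq5(I+B^2)^{-1}\preceq10(I+H^2/\tau^2)^{-1}.$$
It follows that
$$\operatorname{tr}(P_0^\perp M)\lesssim\mathcal A_n,\qquad\text{and, under Assumption 2,}\qquad\|P_0^\perp\Pi^\star\|^2\lesssim dr\kappa^2/n.\tag{4}$$

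Write $\operatorname{clip}=\mathrm{Proj}_1$.

**Lemma 1.** *Suppose $|Gv|\ge|v|$ on the range of $P$, and $\|G\|\le2^T$. For $\gamma\ge1$, let $U_0=\operatorname{clip}(\gamma G)$ and $U_{t+1}=\operatorname{clip}(U_tB)$. Then*
$$\|U_TP^\perp\|\le2^{-T},\qquad\tfrac14P_0\preceq PU_T^\top U_TP\preceq P.$$

*Proof.* Clipping multiplies a matrix on the left by a contraction. Thus $U_T=LU_0B^T$ with $\|L\|\le1$, where $B^T$ is the $T$th power of $B$. This proves the first claim. The last inequality follows from $\|U_T\|\le1$.

For the lower bound we use the following observation:
$$A^\top u=v\ \Longrightarrow\ \operatorname{clip}(A)^\top u'=v\ \text{ for some }u'\text{ with }|u'|^2\le|u|^2+|v|^2.\tag{5}$$
Indeed, in singular coordinates $v_i=s_iu_i$, and we may take $u_i'=\max(1,s_i)u_i$.

Fix a unit vector $v$ in the range of $P_0$, on which $B$ is invertible. By the hypothesis on $G$, there is $u_{-1}$ with $|u_{-1}|\le2^{-T}/\gamma$ and $P(\gamma G)^\top u_{-1}=B^{-T}v$. Then
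$$v_0:=(\gamma G)^\top u_{-1}=B^{-T}v+e,\qquad Pe=0,\quad|e|\le1.$$
The vectors $v_t=B^tv_0$ satisfy $|v_t|^2\le4^{t-T}+4^{-t}$ for $0\le t\le T$. Applying (5) at each step gives $u_t$ with $U_t^\top u_t=v_t$, and
$$|u_T|^2\le|u_{-1}|^2+\sum_{t=0}^T|v_t|^2\le1+\tfrac83<4.$$
Since $PU_T^\top u_T=v$, we get $|v\cdot x|\le2|U_TPx|$ for every $x$. Maximizing over $v$ gives $|P_0x|\le2|U_TPx|$. ∎

**Lemma 2.** *It is likely that, after step 3,*
$$w_j=s(Kz_j+e_j),\qquad|e_j|\le s^p/N,\qquad\tfrac1{16}P_0\preceq KK^\top\preceq4I.$$
*Here $K\in\mathbb R^{d\times r}$, the vectors $z_1,\dots,z_k$ are independent $N(0,I_r)$, and the other $z_j$ are signed copies of these. The matrix $K$ may depend on the $z_j$.*

*Proof.* Let $\chi=\sigma'$ in the smooth case, and $\chi(t)=\mathbb E_b\sigma'(t+b)$ for ReLU. In both cases $\chi-\frac12$ is odd. The normal equations give $\sum_i\tilde y_ix_i=0$, so
$$\mathcal G(w):=\frac{2\eta_1}n\sum_i\tilde y_ix_i\,\chi(w\cdot x_i)$$
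is odd. For $|w|\le\rho$, we have $\mathcal G(w)=Bw$ for ReLU, since $\chi(t)=(1+t)/2$ on $[-1,1]$. In the smooth case, $\mathcal G(w)=Bw+O(\rho^2\mathrm{poly})$.

Suppose $W=\omega\otimes V$, where $\omega$ is $(1,-1,1,-1)^\top$ or $(1,-1,-1,1)^\top$. The network then vanishes for every common bias, so the unprojected update is $w_j\leftarrow a_j\mathcal G(w_j)$. This exchanges the two sign patterns. The projection preserves the pattern and clips $V$ at $\rho$.

Consequently, $V/\rho$ follows the recursion of Lemma 1 with $\gamma=1/(\rho\sqrt d)$. The recursion is exact for ReLU. In the smooth case, each step has an error of at most $\rho\,\mathrm{poly}$. Clipping is $1$-Lipschitz in Frobenius norm and $\|B\|\le\mathrm{poly}$, so the final error is at most $\rho\,\mathrm{poly}^{T+1}\le2^{-T}$. The hypotheses of Lemma 1 are likely, because $G$ is independent of $P$ and $k\ge Cr$.

Write $P=OO^\top$ with $O\in\mathbb R^{d\times r}$, and set $Y=U_TO$. The recursion commutes with orthogonal transformations on the left, so the law of $Y$ is invariant under them. On an enlarged probability space, we may therefore write
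$$Y=Z(Z^\top Z)^{-1/2}(Y^\top Y)^{1/2}$$
with $Z\in\mathbb R^{k\times r}$ standard Gaussian. Thus $\sqrt k\,U_TP=ZK^\top$, where $K^\top=(Z^\top Z/k)^{-1/2}(Y^\top Y)^{1/2}O^\top$.

It is likely that $I/4\preceq Z^\top Z/k\preceq4I$. Lemma 1 now gives the bounds on $K$, and $|e_j|\le2^{1-T}\sqrt k\le s^p/N$. ∎

### A.2 The Head

In the next two lemmas, $F$ may be any polynomial of degree at most $p$ with $\|F\|\lesssim1$. The head is trained on fresh labels $F(x)+\epsilon$. Neither proof uses $n\ge d$.

**Lemma 3 (smooth head).** *Let $w_j=s(Kz_j+e_j)$, where $z_1,\dots,z_k$ are independent $N(0,I_q)$. Assume $\|K\|,|z_j|\le\mathrm{poly}$, $|e_j|\le s^p$ and $n,k\ge Cq^p$. Let $Q$ be a projection with $KK^\top\succeq Q/\mathrm{poly}$. Let $h_0$ be a polynomial in $Qx$ of degree at most $p$, with $\|h_0\|\le1$.*

*Then it is likely that step 4 returns $f_\theta=h+R$, where $h$ is a polynomial in $K^\top x$ of degree at most $p$, and*
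$$\|h-F\|^2\lesssim\|h_0-F\|^2+q^p/n,\qquad|R(x)|+|\nabla R(x)|\le\sqrt s\,\mathrm{poly}\,(1+|x|)^{p+1}.$$

*Proof.* Taylor's theorem gives $\sigma(w_j\cdot x+b_j)=\pi_j(x)+R_j(x)$, where
$$\pi_j(x)=\sum_{l\le p}\frac{\sigma^{(l)}(b_j)}{l!}(s\,z_j\cdot K^\top x)^l,\qquad|R_j|+|\nabla R_j|\le s^{p+1}\mathrm{poly}\,(1+|x|)^{p+1}.$$

Let $\Phi_j=(\sigma^{(l)}(b_j)z_j^{\otimes l}/l!)_{l\le p}$, a tuple of symmetric tensors. The activation is analytic and not a polynomial. Hence $\min_{l\le p}|\sigma^{(l)}(b_j)|\ge c$ with probability at least $1/2$. Given such a bias, (F3) shows that for any tuple $A$, the polynomial $\langle A,\Phi_j\rangle$ in $z_j$ has norm $\gtrsim q^{-p/4}\|A\|_F$. By (F1) and (F4), it is likely that $\sum_{j\le k}\Phi_j\Phi_j^\top\succeq I/\mathrm{poly}$ on the space of tuples.

The hypothesis on $Q$ gives $Q=LK^\top$ with $\|L\|\le\mathrm{poly}$. By (F3), $h_0$ is a polynomial in $K^\top x$ with coefficients bounded by $\mathrm{poly}$. Thus $h_0=\sum_ja_j^\star\pi_j$ for some $a^\star$ with $|a^\star|\le s^{-p}\mathrm{poly}$. In particular, $\lambda|a^\star|^2\le s\,\mathrm{poly}$.

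Let $\hat a$ be the trained head. Comparison with $a=0$ shows that $\lambda|\hat a|^2\lesssim1$ is likely, so $|\hat a|\lesssim s^{-p-1/2}$. This proves the bound on $R=\sum_j\hat a_jR_j$.

Put $h=\sum_j\hat a_j\pi_j$, and let $\|\cdot\|_n$ be the empirical norm. For large $C_2$, comparison with $a^\star$ gives $\|y-h\|_n^2\le\|y-h_0\|_n^2+2/n$. Equivalently,
$$\|h-h_0\|_n^2\le2\langle F-h_0+\epsilon,\ h-h_0\rangle_n+2/n.$$
The difference $h-h_0$ lies in a space of polynomials of dimension $O(q^p)$ that is independent of the batch. The projection of the noise onto this space has expected squared empirical norm $O(q^p/n)$. Cauchy–Schwarz and Markov's inequality give $\|h-h_0\|_n^2\lesssim\|F-h_0\|^2+q^p/n$. Finally, (F1) and (F4) give $\|h-h_0\|\lesssim\|h-h_0\|_n$. ∎

**Lemma 4 (ReLU head).** *Let the weights be as in Lemma 2, with $n,k\ge Cr^p$, and put $\Lambda=r^p\iota^{2p}$. Let $h_0$ be a polynomial in $P_0x$ of degree at most $p$, with $\|h_0\|\le1$. It is likely that*
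$$\|f_\theta-F\|^2\lesssim\|h_0-F\|^2+\frac\Lambda m+\frac{\Lambda\iota}n+\varsigma\sqrt{\frac\Lambda n}.$$

*Proof.* It is likely that $\max_j|z_j|^2\lesssim r+\iota$. Let $\mathcal X$ be the set of $x$ for which $|w_j\cdot x|\le1$ and $s|z_j\cdot K^\top x|\le1$ for all $j$. By the choice of $s$, we have $\Pr(x\notin\mathcal X)\le N^{-C'}$, where $C'$ grows with $C_2$.

*Approximation.* We have $P_0=LK^\top$ with $\|L\|\le4$. By (F3),
$$h_0=\sum_{l\le p}\langle A_l,(K^\top x)^{\otimes l}\rangle,\qquad\|A_l\|_F\lesssim r^{(p-l)/4}.$$
Facts (F1), (F3) in degree $l$, and (F4) give $\frac1k\sum_{j\le k}\langle A,z_j^{\otimes l}\rangle^2\gtrsim\|A\|_F^2$ for all symmetric $A$ simultaneously. Hence $A_l=\sum_{j\le k}c_{jl}z_j^{\otimes l}$ with $\sum_jc_{jl}^2\lesssim\|A_l\|_F^2/k$.

Choose $\omega_l\in C^2$ supported on $[-2,2]$ and equal to $t^l$ on $[-1,1]$. Put $v_l(b)=\omega_l''(-b)/\varphi(b)$, where $\varphi$ is the standard normal density. This function is bounded, and integration by parts gives $\mathbb E_b[v_l(b)\sigma(t+b)]=\omega_l(t)$.

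Set $a_j^\star=\sum_ls^{-l}c_{jl}v_l(b_j)$ for $j\le k$, and $a^\star_j=0$ otherwise. Then $|a^\star|^2\lesssim\Lambda/m$. For $x\in\mathcal X$, the sum $\sum_ja_j^\star\sigma(sz_j\cdot K^\top x+b_j)$ has mean $h_0(x)$ and variance $O(\Lambda/m)$ over the independent biases. Restoring the $e_j$ changes it by $O(\sqrt\Lambda/N)$ in $L^2$. Writing $f_a$ for the network with head $a$, it is therefore likely that
$$\mathbb E[\mathbf 1_{\mathcal X}(f_{a^\star}-h_0)^2]\lesssim\Lambda/m.$$

*Estimation.* Condition on the likely event that the batch lies in $\mathcal X$. Let $\|\cdot\|_{\mathcal X}$ be the norm under the conditioned law. It is likely that $\phi(x)=\sigma(Wx+b)$ satisfies $|\phi|^2\lesssim m$ on $\mathcal X$. Let $\Sigma$ and $\hat\Sigma$ be its population and empirical second moments. Since $\lambda\ge C_4m\iota/n$, the matrix Chernoff bound makes $\hat\Sigma+\lambda I\succeq(\Sigma+\lambda I)/2$ likely.

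Let $a_\lambda$ minimize $\|f_a-F\|_{\mathcal X}^2+\lambda|a|^2$. Comparison with $a^\star$ shows that the minimum value is
$$\mathcal B\lesssim\|h_0-F\|^2+(1+\lambda)\Lambda/m.$$
The vector $\zeta=\frac1n\sum_i\phi(x_i)(y_i-f_{a_\lambda}(x_i))-\lambda a_\lambda$ is centered, with $\mathbb E|\zeta|^2\lesssim m(\varsigma^2+\mathcal B)/n$. The empirical minimizer is $a_\lambda+(\hat\Sigma+\lambda I)^{-1}\zeta$. Allowing for the optimization error, it is likely that
$$\|f_\theta-F\|^2_{\mathcal X}\lesssim\mathcal B+\frac{|\zeta|^2}\lambda+\frac1n\lesssim\mathcal B+\frac{m(\varsigma^2+\mathcal B)}{n\lambda}+\frac1n.$$
Substituting $\lambda$ gives the stated bound on $\mathcal X$. Comparison with $a=0$ gives $|\hat a|\le\mathrm{poly}$. By Cauchy–Schwarz, the complement of $\mathcal X$ then contributes $O(1/n)$. ∎

### A.3 Proof of Theorem 1

Take $h_0=\mathbb E[\bar f\mid P_0x]$. By (F2), (3) and (4), $\|h_0-F\|^2\lesssim\mathcal A_n+d/n$. Since $\hat f-f^\star=f_\theta-F$, Lemmas 2–4 prove both bounds. The last assertion follows from (1). ∎

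To obtain (2), put $e=\hat f-f^\star$. For $\epsilon=\pm\varsigma$, the excess absolute loss equals $\mathbb E(|e|-\varsigma)_+$, which is at most $\min(\|e\|,\|e\|^2/\varsigma)$. The ReLU bound has the form $\|e\|^2\le E_1+\varsigma E_2$, with $E_2=\tilde O(\sqrt{r^p/n})$. According to which summand is larger, the excess is at most $\sqrt{2E_1}$ or $2E_2$.

### A.4 Proof of Theorem 2

Set $\delta^2=dr\kappa^2/n\le1$, $\Pi_0=P_0$ and $\theta_0=1$. We maintain the following description at the start of round $t$, with $q=2^{t-1}r$:
$$W/s=ZK^\top+E,\qquad\|K\|\le\mathrm{poly},\qquad KK^\top\succeq(\theta_{t-1}/N)^2\,\Pi_{t-1}.\tag{6}$$
Here the first $k$ rows of $Z\in\mathbb R^{m\times q}$ are independent standard Gaussians, and the rows of $E$ have norm at most $s^p$. Lemma 2 gives (6) for $t=1$. Later rounds only append Gaussian columns to $Z$, so it is likely that its singular values always lie in $[1,N/2]$. For large $C_2$, we also have $\|E\|<\theta_J/2$.

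*Truncation.* Truncation replaces $W$ by $W\Pi_t$ for a projection $\Pi_t$, whose rank is at most $q$ by Weyl's inequality. The discarded singular values of $W/s$ are below $\theta_t$, so (6) gives
$$\|K^\top\Pi_t^\perp\|\le2\theta_t,\qquad\|\Pi_{t-1}\Pi_t^\perp\|\le2N^{-9}.\tag{7}$$
By (4) and induction, $\|\Pi_t^\perp\Pi^\star\|\lesssim\delta$.

On the range of $\Pi_t$ we have $|K^\top v|\ge\theta_t|v|/N$. Replace $K$ by $\Pi_tK$ and $E$ by $E\Pi_t$. Then $KK^\top\succeq(\theta_t/N)^2\Pi_t$.

*Head.* Apply Lemma 3 with $Q=\Pi_t$ and $h_0=\mathbb E[\bar f\mid\Pi_tx]$. It gives a polynomial $h$ in $\Pi_tx$ with
$$\varepsilon_t:=\|h-\bar f\|^2\lesssim\operatorname{tr}(\Pi_t^\perp M)+(d+r^p)/n.\tag{8}$$
In particular, $\|h\|\lesssim1$ and $\varepsilon_1\lesssim\delta^2+r^p/n$.

*Update.* By the chain rule,
$$\Gamma:=W^\top\nabla_W\mathcal L=-\frac2n\sum_i(y_i-f_\theta(x_i))\nabla f_\theta(x_i)x_i^\top.$$
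We have $\Gamma=\Pi_t\Gamma$, and Lemma 3 makes $\|\Gamma\|\le\mathrm{poly}$ likely. Choose $O\in\mathbb R^{d\times q}$ with orthonormal or zero columns and $OO^\top=\Pi_t$. Then $\Xi\Gamma=Z'O^\top\Gamma$ for a fresh standard Gaussian $Z'\in\mathbb R^{m\times q}$. So (6) holds in the next round, with $[Z,Z']$ and $[K,-\Gamma^\top O]$. Applying (7) in that round gives
$$\|\Gamma\Pi_{t+1}^\perp\|\le2\theta_{t+1}.\tag{9}$$

*Progress.* Diagonalize $\mathbb E[\nabla h\nabla h^\top]=\sum_l\mu_lu_lu_l^\top$. Keep the at most $q$ indices with $\mu_l\ge1/n$. The functions $\phi_l=u_l\cdot\nabla h/\sqrt{\mu_l}$ are orthonormal polynomials in $\Pi_tx$. Decompose orthogonally:
$$\nabla\bar f=\sum_lc_l\phi_l+\psi,\qquad c_l=\mathbb E[\phi_l\nabla\bar f].$$
The function $\psi$ takes values in $S^\star$. Comparing with the expansion of $\nabla h$ and using (F2) gives $\mathbb E|\psi|^2\le2p\varepsilon_t+2q/n$. Hence
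$$\mathbb E|\Pi_{t+1}^\perp\psi|^2\lesssim\delta^2(\varepsilon_t+r/n).\tag{10}$$

To control the $c_l$, define $g_l=\frac1n\sum_i(y_i-h(x_i))\phi_l(x_i)x_i$. The remainder bound in Lemma 3 gives
$$g_l=-\frac{\Gamma^\top u_l}{2\sqrt{\mu_l}}+O(\sqrt s\,\mathrm{poly}).$$
By (9), $|\Pi_{t+1}^\perp g_l|\le N^{-2}$.

The batch is fresh, so Hölder's inequality and (F1) give $\mathbb E|g_l-\mathbb Eg_l|^2\lesssim d/n$. Stein's lemma gives
$$\mathbb Eg_l=\mathbb E[\phi_l\nabla F]-\mathbb E[\phi_l\nabla h]+\mathbb E[(F-h)\nabla\phi_l].$$
By (3), the first term is within $O(\sqrt{d/n})$ of $c_l$. The other two have norm $O(1)$ and lie in the range of $\Pi_t$. By (7), their images under $\Pi_{t+1}^\perp$ have norm $O(N^{-9})$. Markov's inequality now makes $\sum_l|\Pi_{t+1}^\perp c_l|^2\lesssim dr/n$ likely.

Adding this to (10) bounds $\operatorname{tr}(\Pi_{t+1}^\perp M)$. Then (8) gives
$$\varepsilon_{t+1}\lesssim(dr+r^p)/n+\delta^2\varepsilon_t.$$
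Iterating yields $\varepsilon_J\lesssim(dr+r^p)/n+\delta^{2J}$. By (3) and the remainder bound, $\|\hat f-f^\star\|^2\lesssim\varepsilon_J+d/n$.

Finally, $n\ge dr\kappa^{2+2/(J-1)}$ implies $\delta^{2(J-1)}\le\kappa^{-2}$, and so $\delta^{2J}\le dr/n$. ∎

## Appendix B: Transfer Learning

*Proof of Theorem 5.* Let $h_0=\mathbb E[g^\star\mid P_0x]$. Since $\nabla g^\star$ takes values in $S^\star$, (F2) and (4) give
$$\|h_0-g^\star\|^2\le p\|P_0^\perp\Pi^\star\|^2\lesssim dr\kappa^2/n.$$
Apply Lemma 3 or Lemma 4 with $F=g^\star$ and batch size $n'$. ∎

## Appendix C: Concentration Lemmas

**Lemma 5.** *If $n\ge Cd\log^pn$, it is likely that $\|F-\bar f\|^2\lesssim d/n$ and $\|\hat H-H\|\lesssim\sqrt{d/n}$.*

*Proof.* Put $\bar x=(1,x)$ and $\bar y=\bar f(x)+\epsilon$. Then $\mathbb E[\bar y\bar x]=0$, and $\mathbb E[\bar yxx^\top]=H$ by Stein's lemma. Let $\Delta$ be the least squares coefficient of $\bar y$ on $\bar x$, and set $\delta_i=\Delta\cdot\bar x_i$. Then $F=\bar f-\Delta\cdot\bar x$ and $\tilde y_i=\bar y_i-\delta_i$.

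It is likely that the empirical second moment of $\bar x$ lies between $I/2$ and $2I$. Also, $\mathbb E|\frac1n\sum_i\bar y_i\bar x_i|^2\lesssim d/n$. Thus $|\Delta|^2\lesssim d/n$ and $\sum_i\delta_i^2\lesssim d$ are likely. This proves the first claim.

*The main term.* By (F1), $\Pr(|\bar y|>L)\le n^{-4}$ for $L=C\log^{p/2}n$. For a unit vector $v$, put $X=\bar y\,\mathbf 1_{|\bar y|\le L}(v\cdot x)^2$. Then $\mathbb EX=v^\top Hv+O(n^{-2})$. For $j\ge2$, Cauchy–Schwarz gives
$$\mathbb E|X|^j\le L^{j-2}\,\mathbb E[\bar y^2(v\cdot x)^{2j}]\le C\,j!\,(CL)^{j-2}.$$
It is likely that no label is truncated. Bernstein's inequality over a $1/4$-net of the sphere then gives
$$\Big\|\frac1n\sum_i\bar y_ix_ix_i^\top-H\Big\|\lesssim\sqrt{d/n}+Ld/n.$$

*The preprocessing term.* Let $\Delta^{(i)}$ be the least squares coefficient with example $i$ omitted. By the leave-one-out identity, $\delta_i$ is a convex combination of $\bar y_i$ and $\Delta^{(i)}\cdot\bar x_i$.

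It is likely that $\max_i|\bar x_i|^2\le n/4$ and $\sum_i\bar y_i^2\lesssim n$. Every leave-one-out Gram matrix is then at least $nI/4$, so $|\Delta^{(i)}|\lesssim1$. Since $x_i$ is independent of $\Delta^{(i)}$, Gaussian tails and a union bound give $\max_i|\delta_i|\lesssim L$.

The Gaussian operator norm bound, with a union bound over subsets, shows that for every set $I$ of $l\ge1$ examples,
$$\Big\|\sum_{i\in I}x_ix_i^\top\Big\|\lesssim d+l\log(en/l)\lesssim d+n^{1/4}l^{3/4}.$$
At most $\min(n,Cd/t^2)$ indices have $|\delta_i|>t$. Integrating over these level sets gives
$$\Big\|\frac1n\sum_i\delta_ix_ix_i^\top\Big\|\lesssim\frac1n\int_0^{CL}\Big(d+n^{1/4}\min(n,Cd/t^2)^{3/4}\Big)\,dt\lesssim\frac{Ld}n+\sqrt{\frac dn}.$$
The hypothesis on $n$ gives $Ld/n\lesssim\sqrt{d/n}$. ∎

## Appendix D: Lower Bounds

### D.1 Proof of Theorem 3

Let $\gamma^2=c/n$ for a small constant $c$. We construct families $f_\omega\in\mathcal F(2)$ indexed by a symmetric set containing at least half of $\{\pm1\}^D$, such that
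$$\|f_\omega-f_{\omega'}\|^2\asymp\gamma^2|\omega-\omega'|^2.$$
Greedy packing gives at least $\max(2,e^{c'D})$ indices at pairwise Hamming distance at least $D/4$. The divergence between two sample distributions is $\frac n2\|f_\omega-f_{\omega'}\|^2\lesssim cD$. Fano's inequality, or Le Cam's two-point bound when $D$ is bounded, then gives error $\gtrsim D/n$ with probability at least $1/4$.

Write $x=(z,x')$ with $z\in\mathbb R^r$.

*Unknown link.* Let $h_1,\dots,h_D$ be the orthonormal Hermite polynomials of degree $p$ in $z$, so $D\asymp r^p$. Take
$$f_\omega=\frac{|z|^2-r}{2\sqrt{2r}}+\gamma\sum_i\omega_ih_i(z).$$
Its norm is at most $1$. For $p\ge3$, its expected Hessian is $I_r/\sqrt{2r}$. For $p=2$, keep the sign patterns for which the Hessian perturbation has norm $O(\gamma\sqrt r)$; these are at least half. Since $n\ge r^2$, we have $\kappa\le2$ in both cases.

*Unknown subspace.* Suppose $r<d$ and let $D=r(d-r)$. Keep the sign matrices $\omega\in\{\pm1\}^{r\times(d-r)}$ with $\|\omega\|\le C\sqrt d$. Then $A=\gamma\sqrt r\,\omega$ has norm at most $1$. Take
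$$f_\omega=\frac{|z+Ax'|^2-r-\|A\|_F^2}{2\sqrt{2r}}.$$
Its Hessian is $[I,A]^\top[I,A]/\sqrt{2r}$. It follows that $\|f_\omega\|\le1$, $\kappa\le\sqrt2$, and $\|f_\omega-f_{\omega'}\|^2\asymp\|A-A'\|_F^2/r$.

The theorem follows because $r(d-r)+r^p\gtrsim dr+r^p$. ∎

### D.2 Proof of Theorem 4

*Construction.* For $z=(z',z'')\in\mathbb R^{q/2}\times\mathbb R^{q/2}$, let
$$g_0(z)=\frac{(|z'|^2-|z''|^2)^2}{2q}\,(1+\xi)^{-2},\qquad\xi=\frac{|z|^2}q-1.$$
This function is scale invariant, and hence independent of $|z|$. It is also invariant under orthogonal maps of either half and under exchanging the halves. Only multiples of the identity commute with all these symmetries. Therefore $\mathbb E[g_0(zz^\top-I)]=0$. The central limit theorem and uniform moment bounds give $\operatorname{Var}g_0\to2$.

Obtain $g_1$ by replacing $(1+\xi)^{-2}$ with its Taylor polynomial of degree $\ell=u+2v$. Then $g_1$ has degree $p$ and the same symmetries. The Taylor remainder is $\xi^{\ell+1}(c_1+c_2\xi)/(1+\xi)^2$. Hölder's inequality and the moments of $\chi_q^2$ give
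$$\|g_1-g_0\|\lesssim q^{-(\ell+1)/2}=o(\vartheta),\qquad\vartheta:=\frac1{\kappa_0\sqrt r}.$$
With $b=r/q$, define
$$h=\frac{g_1-\mathbb Eg_1}{2\sqrt b}+\vartheta(|z|^2-q),\qquad h_0=\frac{g_0-\mathbb Eg_1}{2\sqrt b}.$$
Then $h$ is even and centered, and
$$b\|h\|^2\to\tfrac12,\qquad\mathbb E\nabla^2h=(2+o(1))\vartheta I_q,\qquad\|h-h_0\|^2\lesssim\vartheta^2q.$$

Under $\mathbb P$, draw $U_1\in\mathbb R^{q\times d}$ uniformly with orthonormal rows, and let $y=h(U_1x)+\epsilon$. Under $\mathbb Q$, inputs and labels have the same marginals and are independent.

*Part (a).* Draw independent copies $U_2,\dots,U_b$ of $U_1$, and write $h_i(x)=h(U_ix)$. Add $\sum_{i\ge2}h_i(x)$ to the first $n$ labels and run the learner. Under $\mathbb P$, its target is $f=\sum_ih_i$.

With probability $1-o(1)$, the stacked matrix $U$ satisfies $\|UU^\top-I\|\lesssim\sqrt{r/d}$. Since $h$ has no Hermite component of degree below two, $|\langle h_i,h_j\rangle|\lesssim(r/d)\|h\|^2$ for $i\ne j$. As $br/d\to0$, we get $f\in\mathcal F(\kappa_0)$ and $\langle f,h_i\rangle=(1+o(1))\|h\|^2$. When the learner succeeds, we also get
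$$\sum_i\langle\hat f-f,h_i\rangle^2\le(1+o(1))10^{-3}\|h\|^2.$$
So at most $0.01b$ indices have $|\langle\hat f-f,h_i\rangle|>\|h\|^2/2$. By exchangeability, $\langle\hat f,h_1\rangle\ge1/(5b)$ and $\|\hat f\|\le2$ with probability at least $0.98-o(1)$.

On the remaining $d$ examples, compute
$$S=\sum_iy_i\hat f(x_i)\Big/\Big(\sum_i\hat f(x_i)^2\Big)^{1/2},$$
with $0/0=0$. Under $\mathbb Q$, this has mean zero and variance at most $2$.

Under $\mathbb P$, work on the event above, and truncate $h_1$ at $C\log^{p/2}d$ for the analysis. With probability $1-o(1)$ no label changes, and $\langle\hat f,h_1\rangle$ changes by $O(1/d)$. The numerator then has mean $\gtrsim d/b$ and variance $O(d\log^pd)$. The denominator is $O(\sqrt d)$ in probability. Hence $S\to\infty$ in probability, and the test $S>100$ proves (a).

*Part (b).* Let $\mathbf h_j=\mathrm{He}_j/\sqrt{j!}$ be the normalized Hermite tensor. For $y=h(z)+\epsilon$, put
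$$\zeta_j(y)=\mathbb E[\mathbf h_j(z)\mid y],\qquad\nu_j=\mathbb E\|\zeta_j(y)\|_F^2.$$
Then $\nu_0=1$, $\nu_j\le q^j$, and $\nu_j=0$ for odd $j$. By symmetry, $\nu_2=\mathbb E\mu(y)^2/(2q)$, where $\mu(y)=\mathbb E[|z|^2-q\mid y]$.

Let $\mathcal K(y)$ be the Kullback–Leibler divergence of the conditional law of $|z|^2$ from $\chi_q^2$. If $h$ were replaced by $h_0$, the label would be independent of $|z|$. The chain rule and data processing therefore give $\mathbb E\mathcal K(y)\le\frac12\|h-h_0\|^2$.

For $|t|\le1/4$, we have $\log\mathbb Ee^{t(\chi_q^2-q)}\le2qt^2$. The variational formula for the divergence, with $t=\mu/(4q)$, gives $\mu^2\le8q\mathcal K$ whenever $|\mu|\le q$. For every fixed $j>2$, Jensen's inequality gives
$$\mathbb E[\mu^2\mathbf 1_{|\mu|>q}]\le q^{2-j}\,\mathbb E|\chi_q^2-q|^j\lesssim_jq^{2-j/2}.$$
Taking $j$ large proves $\nu_2\lesssim\vartheta^2q$.

Under $\mathbb P$, the matrix $U_1$ is independent of the labels, and $\mathbb E[\mathbf h_j(x)\mid y,U_1]=(U_1^\top)^{\otimes j}\zeta_j(y)$. Put $\bar n=n+d$, and let $U_1'$ be an independent copy of $U_1$. Expanding $\Psi$ in Hermite polynomials of the inputs and applying Cauchy–Schwarz gives
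$$\frac{(\mathbb E_{\mathbb P}\Psi-\mathbb E_{\mathbb Q}\Psi)^2}{\operatorname{Var}_{\mathbb Q}\Psi}\le\sum_{j}\mathbb E_y\Big\|\mathbb E_{U_1}\bigotimes_{i\le\bar n}(U_1^\top)^{\otimes j_i}\zeta_{j_i}(y_i)\Big\|_F^2\le\sum_j\mathbb E\|U_1U_1'^\top\|^{\sum_ij_i}\prod_i\nu_{j_i}.$$
The sums run over multi-indices with $0<\sum_ij_i\le q$.

The matrix $U_1U_1'^\top$ is distributed as a $q\times q$ corner of a Haar orthogonal matrix. Spherical concentration over a net gives $\mathbb E\|U_1U_1'^\top\|^l\le(Cq/d)^{l/2}$ for $l\le q$. The right side is therefore at most
$$\Big(1+\sum_{j\ge2}\nu_j(Cq/d)^{j/2}\Big)^{\bar n}-1\le\exp\Big(C\bar n\Big[\frac{q^2}{dr\kappa_0^2}+\frac{q^6}{d^2}\Big]\Big)-1=o(1).$$
The last step uses $\bar n=o(dr\kappa_0^2/q^2)$ and $d\ge r\kappa_0^2q^4$. ∎

## Appendix E: Additional Technical Lemmas

We used the following standard facts. In the first three, $h$ is a polynomial of degree at most $p$ in a standard Gaussian vector.

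**(F1) Hypercontractivity.** For $j\ge2$, $\|h\|_{L^j}\le(j-1)^{p/2}\|h\|$. Consequently, $\Pr(|h|>Ct^{p/2}\|h\|)\le e^{-t}$ for $t\ge1$. The Paley–Zygmund inequality also gives $\Pr(|h|\ge\|h\|/2)\ge c$.

**(F2) Gradients.** We have $\mathbb E|\nabla h|^2\le p\|h\|^2$. For a projection $Q$, the function $h_Q=\mathbb E[h\mid Qx]$ is a polynomial of degree at most $p$, and $\|h-h_Q\|^2\le\mathbb E|Q^\perp\nabla h|^2$. Both inequalities follow from the Hermite expansion in a basis adapted to $Q$.

**(F3) Monomial coefficients** ([1], Additional Technical Lemmas). If $h$ depends on $q$ directions, then $h(x)=\sum_{l\le p}\langle A_l,x^{\otimes l}\rangle$ with $A_l$ symmetric and $\|A_l\|_F\lesssim q^{(p-l)/4}\|h\|$. Indeed, $A_l$ is a bounded combination of $j$-fold traces of Hermite coefficient tensors with $2j\le p-l$, and each trace costs at most $\sqrt q$.

**(F4) Small-ball bound** [15]. Let $\mathcal V$ be a $D$-dimensional space of functions with a norm $\|\cdot\|_*$. Suppose $\Pr(|h(X)|\ge c\|h\|_*)\ge c$ for every $h\in\mathcal V$. Given $n\ge C(c)D$ independent samples, with probability at least $1-e^{-c'n}$,
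$$\frac1n\sum_ih(X_i)^2\ge\frac{c^3}2\|h\|_*^2\qquad\text{for all }h\in\mathcal V.$$
This follows from uniform convergence over the sets $\{|h|\ge t\}$, which have VC dimension $O(D)$.
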